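# ONE EMBEDDING FOR ALL DIFFUSION TIMES: THE PRICE OF THE LOCAL–GLOBAL TRADE-OFF FOR REVERSIBLE WALKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much an embedding must lose by serving many diffusion times at once. The data may be any finite irreducible reversible Markov chain. For each diffusion time and repulsion strength, we score an embedding at its best magnification by an attraction–repulsion loss with bounded attraction. For symmetric generators, the Path-KL objective with a fixed background jump rate has this form.

We prove that when the settings are separated by a large constant factor in both parameters, one embedding is within $\delta$ of optimal for all of them. Without any separation, one arrangement of the points on a line has loss $O(d^{5/2}\sqrt{\mathrm{OPT}})$ in every setting, where OPT is the best loss in $\mathbb R^d$ for that setting alone. The square root is optimal. No constant depends on the number of points, the number of settings or the mixing time. For symmetric generators, a polynomial-time algorithm in exact arithmetic attains the second bound up to a factor $O(\sqrt{\log n})$. Both guarantees fail for Euclidean neighborhoods in place of diffusion, and minimizers of the unmodified Path-KL need not satisfy either.

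## 1 INTRODUCTION

Scientists read a single plot of their data at several magnifications. In single-cell biology, the same embedding is expected to show fine cell types up close and broad lineages from afar (Kobak & Berens, 2019). Methods that do one of these well tend to do the other poorly, and this local–global trade-off organizes much of the design and evaluation of embeddings (Kury et al., 2026; Han, 2026).

Diffusion gives the two words a precise meaning. A random walk on the data graph explores local structure over short times and global structure over long ones (Coifman & Lafon, 2006). The paper that introduced Diffusion-Aligned Embeddings (DAE) identifies the choice of one diffusion time as the source of the trade-off, and asks for an embedding that is faithful at all times. Its guarantees, however, assume that its Path-KL objective can be made small. Its long-time bound (Theorem B.7 there) also depends on the mixing rate and the smallest stationary probability.

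This leaves open whether the trade-off is real. Imagine one analyst for each diffusion time, each drawing the best possible picture for that time alone. We may draw only one picture, and we are compared with every analyst. How far behind must we fall?

We answer this for all finite reversible walks, under losses with bounded attraction and with the magnification chosen separately for each comparison. If the analysts' times and neighborhood sizes are far enough apart, we lose an arbitrarily small amount, however many analysts there are (Theorem 2.1). If all times and sizes are represented, we can turn each loss $\epsilon$ into $O(\sqrt\epsilon)$ in fixed dimension, and no better rate is possible (Theorems 2.2 and 2.4). These guarantees are relative to the best picture at each scale, so they do not assume that the data can be embedded well.

The reason is a smoothing effect of diffusion. A picture tuned for time $t$ can be redrawn on cells whose boundaries separate the endpoints of a walk of duration $s$ with probability $O(\sqrt{s/t})$, for all $s$ at once. The harm that coarser scales do to a finer one then sums as a geometric series. We state the guarantees in §2, give the algorithm in §3, and test the hypotheses on examples in §4.

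### 1.1 RELATED WORK

Several methods balance local against global structure. They mix neighborhood sizes (Lee et al., 2015), vary the repulsion (Böhm et al., 2022), regularize toward a global layout (Kury et al., 2026), or arrange separately embedded clusters (Coda et al., 2025). Markov stability selects a separate partition for each diffusion time (Delvenne et al., 2010). Known impossibility results limit what an embedding can preserve at one scale (Lui et al., 2018; Snoeck et al., 2025). We know of no earlier result that compares one embedding with the optimum at every diffusion time.

The closest guarantees concern one fixed metric or graph. Dasgupta & Long (2005) construct a hierarchy that is near-optimal for every number of clusters, and we borrow their use of geometrically spaced levels. Gavenčiak & Tětek (2018) study memory layouts that suit a random walk at every block size. Tree sparsifiers approximate all cuts of a graph within factors that grow with its size (Räcke, 2002; *One Tree for All Cuts*). Here the weighted graph itself changes with time, which is what forces the square root.

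Smoothing by the semigroup and measuring boundaries through heat flow follow Ledoux (1994). Our threshold lemma combines Cheeger rounding with Riesz's rising-sun argument. The heat-kernel search in §3.2 adapts Arora et al. (2010), Kwok & Lau (2012) and Oveis Gharan & Trevisan (2012).

## 2 DIFFUSION TIMES FOR LOW DIMENSIONAL EMBEDDINGS

### 2.1 FORMAL SETTING

Let $V$ be a set of $n\ge2$ data points. Let $Q$ be an irreducible generator on $V$ that is reversible, meaning $\pi_iQ_{ij}=\pi_jQ_{ji}$ for its stationary distribution $\pi$. Write $P_t=e^{tQ}$, let $(X_t)$ be the stationary walk, and let $X'\sim\pi$ be independent of it. Inner products of functions are taken in $L^2(\pi)$. The Dirichlet form is

$$\mathcal D(f)=\langle f,-Qf\rangle=\tfrac12\sum_{i\ne j}\pi_iQ_{ij}(f_i-f_j)^2 .$$

We write $\lambda_{\max}=\max_i|Q_{ii}|$ for the largest exit rate and $\lambda_{\rm gap}$ for the spectral gap.

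Fix $\Lambda\ge1$ and two kernels $A,K:[0,\infty)\to[0,1]$. Each is assumed to be nonincreasing, $\Lambda$-Lipschitz, equal to $1$ at $0$, and at most $1/(1+r^2/\Lambda)$. The Student-$t$ kernel $1/(1+r^2)$ and the Gaussian kernel $e^{-r^2}$ both qualify with $\Lambda=1$. The assumptions give

$$\frac{\min(1,r^2)}{2\Lambda}\le1-A(r)\le\Lambda\min(1,r),\qquad K(r)\ge\frac12\ \text{ for } r\le\frac1{2\Lambda}.\tag{1}$$

Positive constants $C,c$ depend only on $\Lambda$, and $C_d$ depends also on the dimension $d$. Their values may change from line to line.

### 2.2 THE EMBEDDING OBJECTIVE AT ONE TIMESCALE

A *setting* is a diffusion time $t>0$ together with a repulsion strength $0<\alpha\le1/\sum_i\pi_i^2$. The loss of an embedding $y:V\to\mathbb R^d$ is

$$\ell_{t,\alpha}(y)=\underbrace{\mathbb E\big[1-A(\|y(X_0)-y(X_t)\|)\big]}_{\text{attraction}}+\underbrace{\alpha\,\mathbb E\,K(\|y(X_0)-y(X')\|)}_{\text{repulsion}}.\tag{2}$$

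The viewer may choose a magnification for each setting, so we define

$$\mathcal L_{t,\alpha}(y)=\inf_{\sigma>0}\ell_{t,\alpha}(y/\sigma),\qquad \mathrm{OPT}_d(t,\alpha)=\inf_{z:V\to\mathbb R^d}\ell_{t,\alpha}(z).$$

Placing all points far apart shows that $\mathrm{OPT}_d\le2$.

**Interpretation** The first term counts diffusion neighbors that the picture fails to display as neighbors. The second charges for every pair displayed as neighbors. They play the roles of recall and precision in Venna et al. (2010). For uniform $\pi$, a loss of order one allows $O(n/\alpha)$ displayed neighbors per point. Local settings thus have small $t$ and large $\alpha$, and global settings have large $t$ and small $\alpha$.

**Relation to the Path-KL** Suppose $Q$ is symmetric and $K$ is the Student-$t$ kernel. Give the embedded walk a fixed background rate $\eta>0$, as Cook et al. (2007) do for SNE, so that $\tilde Q_{ij}=K(\|y_i-y_j\|)+\eta$. Put

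$$A=\frac{\log(1+K/\eta)}{\log(1+1/\eta)}.$$

This kernel meets our assumptions with $\Lambda$ depending on $\eta$, and $-\log\tilde Q_{ij}$ is an increasing affine function of $1-A$. Hence DAE's objective (its equation 13) for the generator $P_t-I$ is (2), up to an affine change and a rescaling of $\alpha$. Its objective for $Q$ itself is obtained by replacing $P_t$ with $I+tQ$, where $t=1/\lambda_{\max}$.

### 2.3 MULTISCALE PRESERVATION GUARANTEES

**Theorem 2.1** (Separated Scales). *Let $d\ge1$, $0<\delta<1$ and $R=(C_d/\delta)^{14d+10}$. Suppose the settings $(t_1,\alpha_1),\dots,(t_J,\alpha_J)$ satisfy $t_{j+1}\ge Rt_j$ and $\alpha_{j+1}\le\alpha_j/R$. Then there is one embedding $y:V\to\mathbb R^d$ with*

$$\mathcal L_{t_j,\alpha_j}(y)\le\mathrm{OPT}_d(t_j,\alpha_j)+\delta\qquad\text{for all }j.$$

*If $t_1\le1/\lambda_{\max}$, the same holds with $P_{t_1}$ replaced by $I+t_1Q$ in the first setting.*

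Well-separated scales therefore do not compete, whether their optimal losses are small or large. The last clause lets the finest objective be the Path-KL with a background rate.

**Theorem 2.2** (All Scales). *There is one embedding $y:V\to\mathbb R$, depending only on $Q$, such that for every setting and every $d\ge1$,*

$$\mathcal L_{t,\alpha}(y)\le Cd^{5/2}\sqrt{\mathrm{OPT}_d(t,\alpha)}.$$

Whenever some picture in a fixed dimension is accurate in a setting, this one picture is accurate there too. For uniform $\pi$ its points are equally spaced, so it is simply an ordering of the data.

The same ordering has a guarantee for nearest-neighbor recall, which involves no kernel and no magnification. For injective $z$, let $\mathrm{miss}_z(t,k)$ be the probability that $X_t$ is neither $X_0$ nor one of its $\lfloor k\rfloor$ nearest neighbors in $z$. Ties may be broken arbitrarily.

**Corollary 2.3** (Neighbor Recall). *Let $\pi$ be uniform. For every injective $z:V\to\mathbb R^d$, every $t>0$ and all integers $k,L\ge1$, the embedding of Theorem 2.2 satisfies*

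$$\mathrm{miss}_y(t,Lk)\le C_d\sqrt{\mathrm{miss}_z(t,k)+L^{-1/d}}.$$

The square root in Theorem 2.2 is already forced by two settings. Extra dimensions do not remove it.

**Theorem 2.4** (Sharpness). *For every $d\ge1$ and $\epsilon,\delta\in(0,1)$, there are a symmetric generator and two settings with $\mathrm{OPT}_1(t_0,\alpha)\le\epsilon$ and $\mathrm{OPT}_1(t_1,\alpha)\le\delta$, such that every $y:V\to\mathbb R^d$ satisfies*

$$\mathcal L_{t_1,\alpha}(y)\ge c\qquad\text{or}\qquad\mathcal L_{t_0,\alpha}(y)\ge c\,\delta\sqrt\epsilon .$$

Indeed, suppose a nondecreasing function $\Phi$ with $\Phi(0^+)=0$ could replace the square root in Theorem 2.2. Fixing $\delta$ with $\Phi(\delta)<c$ gives $\Phi(\epsilon)\ge c\delta\sqrt\epsilon$ for all $\epsilon\in(0,1)$.

The proofs are in Appendices B, C and E. The upper bounds share a threshold lemma, proved in Appendix A.

## 3 ORDERING ALGORITHM

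### 3.1 SEALED SETS

For $p>0$, call a nonempty set $S\subseteq U$ *$p$-sealed in $U$* if

$$\Pr(X_0\in S,\ X_s\in U\setminus S)\le p\sqrt s\,\frac{\pi(S)}{\sqrt{\pi(U)}}\qquad\text{for all }s>0.\tag{3}$$

The set $U$ itself always qualifies. The embedding of Theorem 2.2 is built by peeling off sealed sets.

**Algorithm 1:** Ordering by sealed sets

1. For each power of two $p$ with $\pi_{\min}\sqrt{\lambda_{\rm gap}}/16\le p<\sqrt{\lambda_{\max}}$, start from $U=V$. While $U\neq\varnothing$, remove a set of least mass that is $p$-sealed in $U$. Label each point by the step at which it was removed.
2. Sort the points lexicographically by their labels, reading the smallest $p$ first and breaking ties arbitrarily. Call this order $\prec$.
3. Return $y_i=\pi(\{j:j\prec i\})+\pi_i/2$.

### 3.2 POLYNOMIAL-TIME IMPLEMENTATION

Step 1 searches over all subsets of $U$. For symmetric $Q$ we can restrict it to $U$ and a short list of level sets of the heat kernel of the walk watched only on $U$. Appendix D specifies the list. We count exact real operations and treat a symmetric eigendecomposition as a basic operation.

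**Theorem 3.1** (Efficient Ordering). *Let $Q$ be symmetric. The restricted algorithm runs in time polynomial in $n$ and $\log(2+\lambda_{\max}/\lambda_{\rm gap})$. For every setting and every $d$, its output satisfies*

$$\mathcal L_{t,\alpha}(y)\le Cd^{5/2}\sqrt{\mathrm{OPT}_d(t,\alpha)\log n}.$$

*Moreover, for all $z,t,k,L$ as in Corollary 2.3 and all $\kappa\in(0,1]$,*

$$\mathrm{miss}_y\big(t,(Lk)^{1+\kappa}\big)\le C_d\sqrt{\big(\mathrm{miss}_z(t,k)+L^{-1/d}\big)/\kappa}.$$

*Proof sketch.* A good competitor supplies a function with low energy and small support, say $k$ points. Heat started at one of these points then spreads slowly. One of its level sets has $O(k^{1+\kappa})$ points and is sealed, at the cost of a factor $\kappa^{-1/2}$ in $p$. Appendix D gives the complete proof. $\square$

## 4 EXAMPLES

We now ask two questions about the hypotheses. Does it matter that neighbors are defined by diffusion? Does minimizing the original Path-KL already give our guarantees?

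**Euclidean neighborhoods** In (2), let $X_0$ be a uniform point of a Euclidean dataset. Replace $X_t$ by a uniform choice among its $k$ nearest points, itself included.

**Proposition 4.1** (Euclidean Trade-off). *Fix $d$. For all large $N$ there is a dataset of $N^3$ points with the following property. Each of the choices $(k,\alpha)=(N,N)$ and $(k,\alpha)=(N^2+N-1,\sqrt N)$ has optimal loss at most $2/\sqrt N$ on the line. Yet every embedding in $\mathbb R^d$ has $\mathcal L\ge c$ for one of the two.*

For Euclidean neighborhoods, then, even widely separated scales can be incompatible. This supports DAE's choice of diffusion as the standard of fidelity.

**Path-KL without a background rate** When $\eta=0$, the attraction is an unbounded logarithm.

**Proposition 4.2** (Logarithmic Trade-off). *Let $A=K$ be the Student-$t$ kernel, $0<\epsilon<1$ and $t\ge1+\log(1/\epsilon)$. There are symmetric generators on $n\to\infty$ points with $\lambda_{\max}\le2$ and $\mathrm{OPT}_1(t,1)\le\epsilon$, for which any planar embeddings with Path-KL within $o(\log n)$ of the infimum satisfy $\mathcal L_{t,1}(y)\ge1-\epsilon-o(1)$.*

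For comparison, placing all points at one location gives loss $1$. Thus the last clause of Theorem 2.1 fails without a background rate, whatever constant separation is imposed. Both propositions are proved in Appendix E.

## 5 CONCLUSION

For reversible diffusions and bounded attraction–repulsion losses, the local–global trade-off vanishes between well-separated scales and costs a square root, in the worst case, across all scales. The guarantees average over the data and compare each scale with its own optimum. They do not assert that the embedded walk reproduces $P_t$. Our constants are large, and Theorem 2.1 does not control the ratio between successive magnifications. Practical versions of the constructions remain to be found.

# A ONE THRESHOLD FOR ALL TIMES

Write $\mathrm{clip}(x)=\min(1,\max(0,x))$. If the functions $f_r$ are obtained by clamping $f$ to intervals with disjoint interiors, then comparing increments edge by edge gives

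$$\sum_r\mathcal D(f_r)\le\mathcal D(f).\tag{4}$$

The spectral theorem and the inequality $xe^{-x}\le1-e^{-x}\le\min(1,x)$ give

$$\max\big\{t\,\mathcal D(P_tg),\ \|g-P_tg\|^2\big\}\le\langle g,(I-P_t)g\rangle\le\|g\|^2,\qquad\|P_{t+\tau}-P_t\|\le\tau/t.\tag{5}$$

An *$s$-pair* is an exchangeable pair $(X,Y)$ with marginals $\pi$ such that $\mathbb E(f(X)-f(Y))^2\le2s\,\mathcal D(f)$ for all $f$. The pair $(X_0,X_s)$ is an example. So is one stationary step of $I+sQ$ when $s\le1/\lambda_{\max}$. A partition *separates* a pair if its two members lie in different cells.

**Lemma A.1** (Threshold). *Let $f:V\to[0,1]$ and $U\subseteq V$, and put $b=6\sqrt{\pi(U\cap\{f>0\})\,\mathcal D(f)}$. There is $\theta\in[0,1)$ such that, for all $s>0$ and all $s$-pairs,*

$$\Pr\big(X\in U,\ f(X)>\theta\ge f(Y)\big)\le b\sqrt s .$$

*Proof.* Let $m=\pi(U\cap\{f>0\})$. If $b=0$, take $\theta=0$. Otherwise define measures on $(0,\infty)$ by

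$$\mu(I)=\pi(U\cap f^{-1}(I)),\qquad\nu(I)=\tfrac12\sum_{i\ne j}\pi_iQ_{ij}\,|f_i-f_j|\cdot\big|I\cap[f_i\wedge f_j,f_i\vee f_j]\big| .$$

Their total masses are $m$ and $\mathcal D(f)$, so $\omega=\mu/m+\nu/\mathcal D(f)$ has mass $2$.

Consider $F(x)=\omega((0,x])-3x$ for $x\ge0$. It is right-continuous, has only upward jumps, and is affine between consecutive values of $f$. It therefore attains its maximum at some $\theta\in\{0\}\cup f(V)$. Since $F(0)=0$ and $F(x)\le2-3x$, we have $\theta\le2/3$. Maximality gives $\omega((\theta,\theta+w])\le3w$ for every $w>0$.

Let $g$ be $f$ clamped to $[\theta,\theta+w]$. Then $\mathcal D(g)\le\nu((\theta,\theta+w])\le3w\mathcal D(f)$. On the event in the lemma, either $X\in U$ and $f(X)\in(\theta,\theta+w]$, or $g(X)-g(Y)=w$. The first case has probability at most $3wm$. By exchangeability and Markov's inequality, the second has probability at most $s\mathcal D(g)/w^2\le3s\mathcal D(f)/w$. Take $w=\sqrt{s\mathcal D(f)/m}$. $\square$

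# B PROOF OF THEOREM 2.1

**Lemma B.1** (Redrawing). *Let $0<\delta\le1/2$, $t>0$ and $z:V\to\mathbb R^d$. There is a partition $\mathcal S$ of $V$ with two properties.*

*(a) It separates any $s$-pair with probability at most $12\,\delta^{-7d-4}\sqrt{s/t}$.*

*(b) For every refinement $\mathcal C$ of $\mathcal S$ and every $\alpha>0$, some $w:V\to\mathbb R^d$ is constant on the cells of $\mathcal C$ and satisfies*

$$\ell_{t,\alpha}(w)\le\ell_{t,\alpha}(z)+C_d\delta+\alpha\sum_{G\in\mathcal C}\pi(G)^2 .$$

*Proof.* Put $\zeta=\delta^{2d+1}$ and $\tau=\zeta t$. Tile $\mathbb R^d$ by half-open cubes $a$ of side $\delta$, keeping those that meet $z(V)$. Let $\chi_a$ be the indicator of $z^{-1}(a)$ and let $q_a=P_\tau\chi_a$. Then $\sum_aq_a=1$, and $\sum_a\mathcal D(q_a)\le1/\tau$ by (5).

For integers $r\ge1$, let $f_{a,r}=\mathrm{clip}(q_a/\zeta^2-r)$. Using (4),

$$\sum_{a,r}\pi(f_{a,r}>0)\le\zeta^{-2},\qquad\sum_{a,r}\mathcal D(f_{a,r})\le\zeta^{-4}/\tau .$$

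Apply Lemma A.1 to each $f_{a,r}$ with $U=V$, and let $\mathcal S$ be generated by the resulting sets $\{f_{a,r}>\theta_{a,r}\}$. By exchangeability and Cauchy–Schwarz, $\mathcal S$ separates an $s$-pair with probability at most $12\zeta^{-7/2}\sqrt{s/t}$. This proves (a).

For each $a$ and $r\ge1$, we have cut $q_a$ at a level in $[r\zeta^2,(r+1)\zeta^2)$. So $q_a$ varies by at most $2\zeta^2$ on each cell of $\mathcal S$. If $\Pi$ is conditional expectation given $\mathcal C$, then

$$\sum_a\|q_a-\Pi q_a\|^2\le2\zeta^2\sum_a\|q_a-\Pi q_a\|_{L^1(\pi)}\le4\zeta^2.\tag{6}$$

Let $r_{aa'}$ be the distance between the centers of two cubes, and put $B_{aa'}=A(r_{aa'})\mathbf 1\{r_{aa'}\le1/\delta\}$. If $z_i\in a$ and $z_j\in a'$, then $|A(\|z_i-z_j\|)-B_{aa'}|\le C_d\delta$. The matrix $B$ is symmetric and nonnegative, so its row sums give $\|B\|\le C_d\delta^{-2d}$.

On families $g=(g_a)$ with squared norm $\sum_a\|g_a\|^2$, define

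$$\beta(g)=\sum_{a,a'}B_{aa'}\langle g_a,P_tg_{a'}\rangle .$$

This is the quadratic form of $B\otimes P_t$. The families $\chi$, $q$ and $\Pi q$ have norm at most $1$. By (5) and (6),

$$|\beta(q)-\beta(\chi)|\le\|B\|\,\|P_{t+2\tau}-P_t\|\le2\zeta\|B\|,\qquad|\beta(\Pi q)-\beta(q)|\le4\zeta\|B\| .$$

Hence $\beta(\Pi q)\ge\mathbb EA(\|z(X_0)-z(X_t)\|)-C_d\delta$.

Independently for each $G\in\mathcal C$, draw $\xi_G$ from the law of $X_\tau$ given $X_0\in G$, and set $w=z(\xi_G)$ on $G$. Then $\Pr(w_i\in a)=\Pi q_a(i)$. For all $i,j$, the expectation over these draws satisfies

$$\mathbb E_\xi A(\|w_i-w_j\|)\ge\sum_{a,a'}B_{aa'}\,\Pi q_a(i)\,\Pi q_{a'}(j)-C_d\delta .$$

For different cells this follows from independence, and within a cell the left side is $1$. Averaging over $(X_0,X_t)$ shows that the expected attraction of $w$ exceeds that of $z$ by at most $C_d\delta$.

By stationarity, the $\pi(G)$-weighted mixture of the laws of the $\xi_G$ is $\pi$. Pairs in different cells therefore contribute, in expectation, at most the repulsion of $z$. Pairs in a common cell contribute $\alpha\sum_G\pi(G)^2$. Some outcome is no worse than the expectation, which proves (b). $\square$

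*Proof of Theorem 2.1.* It suffices to obtain error $C_d\delta$ with $R=\delta^{-14d-10}$ for all sufficiently small $\delta$. Write $\ell_j$ for the loss in setting $j$. Choose $z_j$ within $\delta$ of optimal, so that $\ell_j(z_j)\le3$. For $j\ge2$, let $\mathcal S_j$ be the partition that Lemma B.1 gives for $(z_j,t_j)$.

Starting from $w_1=z_1$, we construct embeddings with

$$\ell_j(w_j)\le\ell_j(z_j)+C_d\delta\le4.\tag{7}$$

Given $w_j$, let $(X,Y)$ be the $t_j$-pair that defines its attraction. A randomly shifted grid of side $1/\delta$ separates two points at distance $r$ with probability at most $\delta\sqrt d\,r$. Since $rA(r)\le C$, some shift gives a partition $\mathcal G_j$ of $V$, according to the cube containing $w_j$, such that

$$\mathbb E\big[A(\|w_j(X)-w_j(Y)\|)\,\mathbf 1\{\mathcal G_j\text{ separates }X,Y\}\big]\le C_d\delta.\tag{8}$$

Split each cube into at most $C_d\delta^{-d}$ pieces of diameter at most $1/(2\Lambda)$. Cauchy–Schwarz, (1) and $\ell_j(w_j)\le4$ give

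$$\sum_{G\in\mathcal G_j}\pi(G)^2\le C_d\delta^{-d}\,\mathbb EK(\|w_j(X_0)-w_j(X')\|)\le C_d\delta^{-d}/\alpha_j .$$

Apply Lemma B.1(b) to the common refinement of $\mathcal G_j$ and $\mathcal S_{j+1}$, and call the result $w_{j+1}$. Since $\alpha_{j+1}/\alpha_j\le1/R$, it satisfies (7). We used only the bound $4$ from the previous step, so the constant does not grow with $j$.

Now put $y=\sum_jM^jw_j$ and let $M\to\infty$. The distance between two points in $y/M^j$ tends to their distance in $w_j$ if all of $w_{j+1},\dots,w_J$ agree on them. Otherwise it tends to infinity. In the limit, the repulsion is therefore at most that of $w_j$.

Suppose a pair is separated by none of $\mathcal G_j,\mathcal S_{j+1},\dots,\mathcal S_J$. Then $w_{j+1}$ agrees on it, so $\mathcal G_{j+1}$ does not separate it. By induction, all of $w_{j+1},\dots,w_J$ agree on it. Thus (8) and Lemma B.1(a) give

$$\lim_{M\to\infty}\ell_j(y/M^j)\le\ell_j(w_j)+C_d\delta+12\,\delta^{-7d-4}\sum_{r\ge1}R^{-r/2}\le\ell_j(w_j)+C_d\delta .$$

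One large $M$ serves all $j$. In the first setting we used only that the attraction is defined by a $t_1$-pair, which proves the last clause. $\square$

# C FROM SEALED SETS TO THEOREM 2.2 AND COROLLARY 2.3

For $p<\sqrt{\lambda_{\max}}$, let $\mathcal P_p$ be the partition obtained by peeling as in Algorithm 1. For $p\ge\sqrt{\lambda_{\max}}$, let it be the partition into singletons. Write $\mathcal P_p(i)$ for the cell of $i$.

A *soft cover* is a finite family $f_a:V\to[0,1]$ with at most $D\ge1$ members nonzero at any point. Its *cost* is $D\sum_a\mathcal D(f_a)$. Its *size function* is

$$m(i)=\min\{\pi(f_a>0):f_a(i)=1\},\qquad\min\varnothing=\infty .$$

**Lemma C.1** (Peeling). *(a) For all $s>0$, the partition $\mathcal P_p$ separates $(X_0,X_s)$ with probability at most $4p\sqrt s$.*

*(b) If a soft cover has cost at most $E$ and $p\ge12\sqrt E$, then for all $x>0$,*

$$\Pr\big(\pi(\mathcal P_p(X_0))>x\big)\le2\Pr(m(X_0)>x).$$

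*Proof.* For $p\ge\sqrt{\lambda_{\max}}$, use $\Pr(X_0\ne X_s)\le\min(1,\lambda_{\max}s)\le p\sqrt s$ and $m(i)\ge\pi_i$.

Otherwise, let $S_r$ be the set removed from $U_r$. By reversibility and (3), the separation probability is at most

$$2p\sqrt s\sum_r\frac{\pi(S_r)}{\sqrt{\pi(U_r)}}\le2p\sqrt s\int_0^1\frac{du}{\sqrt u}=4p\sqrt s .$$

For (b), consider a step at which $\pi(U)\ge2\Pr(m(X_0)>x)$. Apply Lemma A.1 to each $f_a$ with $\pi(f_a>0)\le x$, obtaining numbers $b_a$ and sets $S_a=U\cap\{f_a>\theta_a\}$. These sets have mass at most $x$ and cover $U\cap\{m\le x\}$. So $\sum_a\pi(S_a)\ge\pi(U)/2$, while Cauchy–Schwarz gives $\sum_ab_a\le6\sqrt{E\pi(U)}$.

Some nonempty $S_a$ therefore has $b_a/\pi(S_a)\le12\sqrt{E/\pi(U)}$, and this set is $p$-sealed. Hence no set of mass above $x$ is removed until $\pi(U)<2\Pr(m(X_0)>x)$. $\square$

A nontrivial partition has a cell $S$ with $\pi(S)\le1/2$. At $s=1/\lambda_{\rm gap}$ it separates $(X_0,X_s)$ with probability at least $(1-e^{-1})\pi(S)(1-\pi(S))\ge\pi_{\min}/4$. By (a), $\mathcal P_p=\{V\}$ for every $p$ below the range used in Algorithm 1.

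**Proposition C.2** (Displacement). *Let $y$ be the output of Algorithm 1, and let $t,\gamma>0$. Suppose a finite family $g_a:V\to[0,1]$ satisfies*

$$\sum_ag_a\le D_0,\qquad\sum_a\mathbb E\big(g_a(X_0)-g_a(X_t)\big)^2\le2\gamma .$$

*Suppose also that each $i$ has an index $a(i)$ with $g_{a(i)}(i)=1$, and put $v(i)=\mathbb Eg_{a(i)}(X')$. Then for all $x>0$,*

$$\Pr\big(|y(X_0)-y(X_t)|>x\big)\le C\sqrt{D_0\gamma}+2\Pr\big(3v(X_0)>x\big).\tag{9}$$

*Proof.* We may assume $\gamma\le1$. The second hypothesis says that $\sum_a\langle g_a,(I-P_t)g_a\rangle\le\gamma$.

Let $f_a=\mathrm{clip}(3P_tg_a-1)$. At most $3D_0$ of these functions are nonzero at any point. By (5), they form a soft cover of cost at most $E=27D_0\gamma/t$. Markov's inequality gives $\pi(f_a>0)\le3\,\mathbb Eg_a(X')$.

By (5) again, outside a set of mass $9\gamma$ we have $|P_tg_a-g_a|\le1/3$ for all $a$. At such a point $f_{a(i)}(i)=1$, so $m(i)\le3v(i)$.

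Choose a power of two $p\in[12\sqrt E,24\sqrt E)$. By Lemma C.1(a), with probability at least $1-8p\sqrt t$, none of $\mathcal P_p,\mathcal P_{p/2},\mathcal P_{p/4},\dots$ separates $(X_0,X_t)$. In that case every point between them in the order lies in $\mathcal P_p(X_0)$, so their distance is at most $\pi(\mathcal P_p(X_0))$. Lemma C.1(b) now bounds the left side of (9) by

$$8p\sqrt t+18\gamma+2\Pr(3v(X_0)>x).\qquad\square$$

*Proof of Theorem 2.2.* Fix a setting and an embedding $z:V\to\mathbb R^d$, and put $\epsilon=\ell_{t,\alpha}(z)>0$.

Take $d+1$ cubic grids of side $\rho=1/(2\Lambda\sqrt d)$, shifted by the multiples of $\rho(1,\dots,1)/(d+1)$. Put $r_0=\rho/(2d+2)$. Each coordinate of a point is at distance less than $r_0$ from the walls of at most one grid. So in some grid the point is at least $r_0$ from all walls.

For each open cube $a$ that meets $z(V)$, let $g_a(i)=\min(1,\mathrm{dist}(z_i,a^c)/r_0)$. By (1),

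$$\sum_a(g_a(i)-g_a(j))^2\le2(d+1)\min\big(1,\|z_i-z_j\|^2/r_0^2\big)\le Cd^4\big(1-A(\|z_i-z_j\|)\big).$$

Proposition C.2 thus applies with $D_0=d+1$ and $\gamma=Cd^4\epsilon$. Each cube has diameter $1/(2\Lambda)$, so (1) also gives $\mathbb Ev(X_0)\le2\epsilon/\alpha$. Integrating (9), the attraction of $y/\sigma$ is at most

$$\frac\Lambda\sigma\int_0^\sigma\Pr\big(|y(X_0)-y(X_t)|>x\big)\,dx\le Cd^{5/2}\sqrt\epsilon+\frac{C\epsilon}{\alpha\sigma}.$$

The points $y_i$ are the midpoints of intervals of lengths $\pi_i$ that tile $[0,1]$. Generate $X_0,X'$ as the intervals containing independent uniform variables $W,W'$. If $X_0\ne X'$, then $|W-W'|\le2|y(X_0)-y(X')|$. The repulsion of $y/\sigma$ is therefore at most

$$\alpha\sum_i\pi_i^2+4\alpha\sigma\int_0^\infty K(r)\,dr .$$

Here $\alpha\sum_i\pi_i^2\le\min(1,\epsilon)\le\sqrt\epsilon$. Take $\sigma=\sqrt\epsilon/\alpha$ and then the infimum over $z$. $\square$

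*Proof of Corollary 2.3.* We use the following theorem of Miller et al. (1997). The $k$-nearest-neighbor graph of $w$ distinct points in $\mathbb R^d$ has a set of at most $C_dk^{1/d}w^{1-1/d}$ vertices whose removal leaves components of size at most $\frac{d+1}{d+2}w$. It applies to induced subgraphs too, since each is contained in the $k$-nearest-neighbor graph of its own vertices.

We may assume $L\ge200$. In the graph of $z$, remove separators recursively until every component has at most $M=Lk/200$ points. Charge each separator equally to the points of the component it splits. The charges to one point are dominated by a geometric series with sum $C_d(k/M)^{1/d}$. So at most $C_dnL^{-1/d}$ points are removed.

Let the $g_a$ be the indicators of the final components and of the individual removed points. Proposition C.2 applies with

$$D_0=1,\qquad v\le M/n,\qquad\gamma=\mathrm{miss}_z(t,k)+C_dL^{-1/d}.$$

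Taking $x=3M/n$, the walk ends within $3M$ places of its start except with probability $C\sqrt\gamma$. Any other point that close is among the $6M\le Lk$ nearest neighbors. $\square$

# D PROOF OF THEOREM 3.1

Here $\pi$ is uniform. For nonempty $U$, let $Q_U=Q_{UU}-Q_{UU^c}Q_{U^cU^c}^{-1}Q_{U^cU}$, with $Q_V=Q$. This Schur complement is the symmetric generator of the walk watched on $U$. For $g:U\to\mathbb R$, it satisfies

$$\tfrac1n\,g^\top(-Q_U)g=\min\{\mathcal D(f):f|_U=g\},$$

with the minimum attained by the harmonic extension of $g$. Put $H_T=e^{TQ_U}$.

**The candidate list** Let $i$ range over $U$. Let $T$ and $h$ range over the powers of two with

$$1/n\le Tp^2\le10^6\log(2n),\qquad1/(8n)\le h\le1 .$$

For each choice, let $u$ be the harmonic extension of $H_T(i,\cdot)$ and put $u_h=\mathrm{clip}(u/h-1)$. Lemma A.1 gives a number $b_h$ and a set $S_h=U\cap\{u_h>\theta_h\}$. Its proof finds $\theta_h$ by comparing at most $n+1$ values.

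Keep $S_h$ if it is nonempty and $b_h\le p\,\pi(S_h)/\sqrt{\pi(U)}$. Remove the smallest set kept, or $U$ if none is kept. The running time is as stated. Every removed set is sealed, so Lemma C.1(a) still holds.

**Lemma D.1** (Heat-Kernel Search). *Suppose a soft cover has cost at most $\kappa p^2/700^2$, where $0<\kappa\le1$. Then for all $k>0$,*

$$\Pr\big(|\mathcal P_p(X_0)|>32k^{1+\kappa}\big)\le2\Pr(m(X_0)>k/n).$$

*Proof.* The claim is immediate unless $1\le k\le n$ and $p<\sqrt{\lambda_{\max}}$. It suffices to find a kept set of size at most $32k^{1+\kappa}$ whenever $\pi(U)\ge2\Pr(m(X_0)>k/n)$.

Put $\lambda=2\kappa p^2/(700^2\pi(U))$. The members of the cover supported on at most $k$ points together equal $1$ on at least half of $U$. By averaging, one of them has a restriction $g\ne0$ to $U$ with $g^\top(-Q_U)g\le\lambda g^\top g$.

Choose a power of two $T$ with $\frac\kappa2\log(2k)<2\lambda T\le\kappa\log(2k)$. It lies in the listed range. Jensen's inequality gives $g^\top H_{2T}g\ge e^{-2\lambda T}g^\top g$. The principal submatrix of $H_{2T}$ on the support of $g$ is positive semidefinite, so its trace is at least $e^{-2\lambda T}$. Hence some $i$ has

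$$\beta:=H_{2T}(i,i)\ge(2k)^{-1-\kappa}.$$

For this $i$ and $T$, the values of $u$ on $U$ are nonnegative and sum to $1$. Their squares sum to $\beta\ge1/n$. The function $s\mapsto\log H_s(i,i)$ is convex and vanishes at $0$, and its derivative at $2T$ is $-n\mathcal D(u)/\beta$. Therefore

$$\frac{n\mathcal D(u)}\beta\le\frac{\log(1/\beta)}{2T}\le\frac{4\lambda}\kappa .$$

In the sums below, $h$ ranges over the powers of two in $[\beta/8,1]$. Each $S_h$ lies in $U\cap\{u>h\}$, so it has at most $8/\beta\le32k^{1+\kappa}$ points.

The points of $U$ with $u>\beta/2$ contribute at least $\beta/2$ to the sum of squares. Each belongs to the set $S_h$ for which $2h\le u<4h$. This and a geometric sum give

$$\sum_hh^2\pi(S_h)\ge\frac\beta{32n},\qquad\sum_hh^2\pi(U\cap\{u>h\})\le\frac{4\beta}{3n}.$$

By (4), $\sum_hh^2\mathcal D(u_h)\le\mathcal D(u)$. Cauchy–Schwarz then yields $\sum_hh^2b_h\le\frac{6\beta}n\sqrt{16\lambda/(3\kappa)}$. So some nonempty $S_h$ has

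$$b_h/\pi(S_h)\le192\sqrt{16\lambda/(3\kappa)}\le p/\sqrt{\pi(U)},$$

and this set is kept. $\square$

Repeat the proof of Proposition C.2 with Lemma D.1, taking $p\in[700\sqrt{E/\kappa},1400\sqrt{E/\kappa})$. For all $k>0$ and $\kappa\in(0,1]$, this gives

$$\Pr\big(n|y(X_0)-y(X_t)|>32k^{1+\kappa}\big)\le C\sqrt{D_0\gamma/\kappa}+2\Pr\big(3nv(X_0)>k\big).\tag{10}$$

Take $\kappa=1/\log(3n)$, so that $32k^{1+\kappa}\le90k$ for $k\le n$. Since all distances in $y$ are below $1$, (9) holds with $\gamma$ replaced by $\gamma\log(3n)$ and $v$ by $90v$. The proof of Theorem 2.2 now gives the first bound.

For the second bound, use the partition from the proof of Corollary 2.3 and apply (10) with $3M$ in place of $k$. The resulting neighbor rank is at most $64(3M)^{1+\kappa}\le(Lk)^{1+\kappa}$. $\square$

# E PROOFS OF THE LOWER BOUNDS

To *resample* a coordinate is to replace it by an independent uniform value. We use the following fact for $y:V\to\mathbb R^d$ and $r\ge1$:

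$$\Pr\big(\|y(X_0)-y(X')\|\le r\big)\ge\tfrac12\quad\Longrightarrow\quad\mathbb EK(\|y(X_0)-y(X')\|)\ge\frac1{C_dr^d}.\tag{11}$$

Indeed, some ball of radius $r$ then has mass at least $1/2$. Split it into $C_dr^d$ pieces of diameter at most $1/(2\Lambda)$, and apply Cauchy–Schwarz and (1). Throughout, put $c_0=1/(100\Lambda)$.

*Proof of Theorem 2.4.* Let $\rho=(12/\delta)^2$ and $H=\lceil\sqrt{2\rho/\epsilon}\,\rceil\le18/(\delta\sqrt\epsilon)$. For large $N$, the states are $(u,v,h)\in[N]\times[N]\times[H]$, with three kinds of moves:

- $u$ is resampled at rate $\rho$;
- $h$ moves to each adjacent value at rate $H^2$;
- when $h=1$, $v$ is resampled at rate $H^2$.

Put $\alpha=\sqrt N$, $t_0=H^{-2}$ and $t_1=1/\rho$.

Grouping the states by $u$ and placing the groups far apart gives $\mathrm{OPT}_1(t_0,\alpha)\le\rho t_0+N^{-1/2}\le\epsilon$.

The coordinate $v$ can change only if $h$ visits $1$. The coordinate $h$ is a folded simple random walk with uniform start. By Doob's inequality, it visits $1$ by time $t$ with probability at most $1/H+3\sqrt t$. Grouping by $v$ therefore gives $\mathrm{OPT}_1(t_1,\alpha)\le1/H+\delta/4+N^{-1/2}\le\delta$.

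Suppose now that $\ell_{t_1,\alpha}(y/\sigma_1)<c_0$ and $\ell_{t_0,\alpha}(y/\sigma_0)<c_0/H$. Rescale so that $\max(\sigma_0,\sigma_1)=1$, and call a pair *long* if its distance in $y$ exceeds $1$. By (1), the pairs $(X_0,X_{t_1})$ and $(X_0,X_{t_0})$ are long with probabilities at most $2\Lambda c_0$ and $2\Lambda c_0/H$.

By time $t_1$, the coordinate $u$ has been resampled with probability above $1/2$, independently of $(v,h)$. Conditioned on this, the endpoint is independent of the initial $u$, and the pair is long with probability at most $4\Lambda c_0$. Join two independent initial values $u,u'$ to the same endpoint. For uniform coordinates, this gives

$$\Pr\big(\|y(u,v,h)-y(u',v,h)\|>2\big)\le8\Lambda c_0.\tag{12}$$

All exit rates are at most $3H^2$, so $P_{t_0}(i,j)\ge e^{-3}t_0Q_{ij}$ for $i\ne j$. Since $n=N^2H$, summing over ordered long pairs gives

$$\frac1{N^2}\sum_{(i,j)\text{ long}}t_0Q_{ij}\le2e^3\Lambda c_0.\tag{13}$$

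For independent uniform coordinates, follow the route

$$(u,v,h)\to\cdots\to(u,v,1)\to(u,v',1)\to\cdots\to(u,v',h').$$

Moves of $h$ have $t_0Q_{ij}=1$, and moves of $v$ have $t_0Q_{ij}=1/N$. So the left side of (13) bounds the expected number of long steps on this route.

Together with (12), this places two independent uniform states within distance $2H+1$ with probability at least $1-(8+2e^3)\Lambda c_0\ge1/2$. By (11), the repulsion of $y$ is at least $\sqrt N/(C_dH^d)$. For large $N$ this contradicts the assumed loss bound at magnification $1$. Hence $\mathcal L_{t_1,\alpha}(y)\ge c_0$ or $\mathcal L_{t_0,\alpha}(y)\ge c_0/H$. $\square$

*Proof of Proposition 4.1.* Take the points $(2e_u,e_v)$ with $u\in[N^2]$ and $v\in[N]$, where the $e$'s are standard basis vectors. The $N$ nearest points to a given one are those with the same $u$. The next $N^2-1$ are those with the same $v$. Grouping by $u$ for the first choice and by $v$ for the second gives the upper bounds.

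Suppose one embedding has loss below $c_0$ for both choices, and rescale the larger of its two scales $\sigma$ to $1$. For independent uniform coordinates, the step $(u,v)\to(u,v')$ is long with probability at most $2\Lambda c_0$. The step $(u,v')\to(u',v')$ is long with probability at most $4\Lambda c_0$. By (11) with $r=2$, one of the two repulsions is at least $\sqrt N/C_d$. This is a contradiction for large $N$. $\square$

*Proof of Proposition 4.2.* Let $V=[M]\times[N]$ with $N=\lceil2/\epsilon\rceil$ and $M\to\infty$. Resample the first coordinate $u$ at rate $1$ and the second coordinate $v$ at rate $\epsilon/(2t)$. Grouping by $v$ gives $\mathrm{OPT}_1(t,1)\le\epsilon$.

With $K_{ij}=K(\|y_i-y_j\|)$, the Path-KL is

$$\mathcal E(y)=\frac1n\sum_{i\ne j}\Big(Q_{ij}\log\frac{Q_{ij}}{K_{ij}}-Q_{ij}+K_{ij}\Big),$$

and every summand is nonnegative. Place $(u,v)$ at the $u$-th point of a square grid with $\lceil\sqrt M\rceil$ points per side and spacing $\sqrt{\log M}$. Then $\sum_jK_{ij}=O(N)$ and $K_{ij}\ge c/(M\log M)$. Thus $\inf\mathcal E\le\log\log M+O(1)$, and the embeddings in the statement have $\mathcal E(y)=o(\log M)$.

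For large $M$, a summand is at least $\frac14Q_{ij}\log M$ in each of two cases:

- the pair differs only in $u$ and has distance at most $M^{1/3}$;
- the pair differs only in $v$ and has distance at least $M^{1/4}$.

Each case therefore covers only a fraction $o(1)$ of the pairs of its kind.

Write $X_0=(u,v)$ and $X'=(u',v')$. Given that $u$ is resampled by time $t$, we may represent $X_t$ as $(u',v'')$, where $v''$ is the second coordinate at time $t$. With probability $1-o(1)$, both $y(X_t)$ and $y(X')$ lie within $M^{1/4}$ of $y(u',v)$, which is at least $M^{1/3}$ from $y(X_0)$. Their distances from $y(X_0)$ then have ratio $1+o(1)$.

The Student-$t$ kernel satisfies $|K(r/\sigma)-K(r'/\sigma)|\le|\log(r/r')|$. So, uniformly in $\sigma$,

$$\mathbb EK\big(\|y(X_0)-y(X_t)\|/\sigma\big)\le e^{-t}+\mathbb EK\big(\|y(X_0)-y(X')\|/\sigma\big)+o(1).$$

This gives $\mathcal L_{t,1}(y)\ge1-e^{-t}-o(1)\ge1-\epsilon-o(1)$. $\square$
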